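# DCM Bandits: Optimal Regret with Multiple Clicks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dependent click model (DCM), a user may click on several items of a ranked list before leaving satisfied. We determine the optimal logarithmic regret of learning to rank in this model. We first show that the general upper bound of Katariya et al. (2016) fails as stated: the estimates of their algorithm are biased, and its regret can be linear. We then give a polynomial-time algorithm whose leading constant is below the claimed one on every instance. It removes a factor that can be exponential in the list length, a factor logarithmic in the gaps, and the entire cost of sorting the optimal items. For this bound it needs only the rank of one termination probability, rather than the order of all of them. For equal termination probabilities, we find the optimal constant in closed form and attain it. Given the one termination probability that clicks cannot reveal, a slower variant attains the optimal constant on every instance with a unique optimal set of items.

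## 1. Introduction

Click models turn ranking into a statistical problem. In the cascade model (Craswell et al., 2008), a session has at most one click, and the regret of online learning is well understood (Kveton et al., 2015; Combes et al., 2015; Vial et al., 2022). The *dependent click model* (Guo et al., 2009) allows several clicks. This makes the feedback ambiguous, since an item below the last click may have been rejected or never seen.

Katariya et al. (2016) introduced the corresponding learning problem, *DCM bandits*, and the algorithm `dcmKL-UCB`. Consider $L$ items with attraction probabilities $w_1\ge\dots\ge w_L$ and $K$ positions with termination probabilities $v_1\ge\dots\ge v_K$. Their main result (Theorem 2) states that the $n$-step regret is logarithmic, with leading constant

$$
C_{\rm old}=\sum_{i=1}^K\frac{v_i-v_{i+1}}{(1-w_1)^{K-1}}\sum_{e>i}\frac{(w_i-w_e)\big(1+\log\frac1{w_i-w_e}\big)}{d(w_e,w_i)} .
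\tag{1}
$$

Here $v_{K+1}=0$ and $d$ is the Bernoulli KL divergence. Their lower bound covers instances with one termination probability and two attraction levels.

This paper has four results. To state them, let

$$
\Delta_e=w_K-w_e,\qquad \Gamma=\sum_{e>K}\frac{\Delta_e}{d(w_e,w_K)},\qquad v_{\min}=\min_k v_k .
$$

First, `dcmKL-UCB` has linear regret on an instance with three items (Proposition 1). Second, a polynomial-time algorithm, `dcmProbe`, has leading constant at most

$$
\frac{v_{\min}}{1-w_K}\,\Gamma
$$

for any arrangement of the termination probabilities (Theorem 2). This is smaller than the single term $i=K$ of (1). Third, when all termination probabilities equal $\gamma$, the optimal constant is exactly

$$
\gamma\,\Gamma\prod_{i<K}(1-\gamma w_i),
$$

and `dcmProbe` attains it without knowing $\gamma$ (Theorems 1 and 4). Fourth, we prove optimality for unequal termination probabilities. When $v_K$ is known, a variant of `dcmProbe` matches the lower bound on every instance (Theorems 3 and 4). When only the order $v_1>\dots>v_K$ is known, the polynomial-time version cannot be beaten at one value of $v_K$ without losing an unbounded factor at others (Theorem 5).

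We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the maximum norm. For termination vectors, this norm ignores coordinate $K$. Asymptotic notation always refers to a fixed instance.

## 2. Background

A *list* $A=(a_1,\dots,a_K)$ consists of $K$ distinct items from $[L]$, where $2\le K<L$. The user reads it from the top. An examined item $a_k$ is clicked with probability $w_{a_k}$. After a click at position $k$, the user leaves satisfied with probability $v_k$. In every other case the user moves on. All of these coin flips are independent. We take $w\in(0,1)^L$ and $v\in(0,1]^K$, and we do not assume that $v$ is monotone.

Let $P_A^{w,v}$, or $P_A$ for short, be the law of the click vector $c\in\{0,1\}^K$. Then $P_A(0)=\prod_k(1-w_{a_k})$. If the last click of $c$ is at position $r$, then

$$
P_A(c)=\prod_{k<r}\big[w_{a_k}(1-v_k)\big]^{c_k}\big[1-w_{a_k}\big]^{1-c_k}\cdot w_{a_r}\Big[v_r+(1-v_r)\prod_{k>r}(1-w_{a_k})\Big].
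\tag{2}
$$

In particular, **the law of the clicks does not depend on $v_K$**.

The user is left unsatisfied with probability $F(A)=\prod_k(1-v_kw_{a_k})$. For the analysis, label the items so that $w_1\ge\dots\ge w_L$. An order $\pi$ of the positions is *valid* if $v_{\pi(1)}\ge\dots\ge v_{\pi(K)}$. Let $A^\pi$ be the list with item $i$ at position $\pi(i)$. For valid $\pi$ this list minimizes $F$, by monotonicity and the exchange identity

$$
(1-ay)(1-bx)-(1-ax)(1-by)=(a-b)(x-y).
\tag{3}
$$

## 3. DCM Bandits

### 3.1 Setting

At step $t$, the agent shows a list $A_t$ to a new user and observes only the clicks $c_t$. The *gap* of a list is $g(A)=F(A)-\min_{A'}F(A')$, and the regret is $R(n)=\mathbb E\sum_{t\le n}g(A_t)$. An instance is *separated* if $w_K>w_{K+1}$. Like Katariya et al., we assume this unless we say otherwise. Items outside $[K]$ are *suboptimal*.

Some information about $v_K$ must be supplied. For example, $v=(\frac12,\frac14)$ and $v=(\frac12,\frac34)$ produce the same clicks, but they share no optimal list when $w_1>w_2$. We allow any one of the following:

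- **(S1)** a valid order $\pi$, as in Katariya et al.;
- **(S2)** only the rank of position $K$ in some valid order;
- **(S3)** only the value $v_K$.

Our results involve two constants. For $x\in[0,1]^L$ and a set $S$ of $K$ items, let

$$
\mathrm{Alt}(x,S)=\Big\{\lambda\in[0,1]^L:\ \lambda=x\text{ on }S,\ \ \max_{e\notin S}\lambda_e\ge\min_{e\in S}x_e\Big\},
$$

and put $\mathrm{Alt}=\mathrm{Alt}(w,[K])$. Let $D_A(\lambda)=\mathrm{KL}(P_A\,\|\,P_A^{\lambda,v})$. For a distribution $\mu$ over lists, $g(\mu)$ and $D_\mu(\lambda)$ denote averages over $A\sim\mu$. Let $\mathcal M$ be the set of distributions over lists that contain a suboptimal item. The first constant has the form introduced by Graves and Lai (1997):

$$
I(\mu)=\inf_{\lambda\in\mathrm{Alt}}D_\mu(\lambda),\qquad C^*=\inf_{\mu\in\mathcal M}\frac{g(\mu)}{I(\mu)} .
\tag{4}
$$

For the second, let $\pi$ be valid, and let $A^{\pi,e}$ be $A^\pi$ with item $K$ replaced by $e>K$. Define

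$$
J^\pi_e=\mathrm{KL}(P_{A^{\pi,e}}\,\|\,P_{A^\pi}),\qquad C^\pi=\sum_{e>K}\frac{g(A^{\pi,e})}{J^\pi_e}.
$$

### 3.2 Learning Without Observing Examination

`dcmKL-UCB` treats the entries of $c_t$ down to the last click as samples of attraction. If there is no click, it uses all entries. It then ranks the items by their KL-UCB indices. Each recorded entry is correct. However, whether an entry is recorded depends on its value.

**Proposition 1.** *Let $L=3$, $K=2$, $w=(\frac12,\frac9{20},\frac14)$ and $v=(\frac12,\frac14)$. Then `dcmKL-UCB`, given the correct order of the positions, has $\liminf_n R(n)/n>0$.*

*Proof.* The only optimal list is $(1,2)$. When it is shown, item 1 is always recorded. Item 2 is recorded unless $c_t=(1,0)$, so it is recorded with probability $\frac12+\frac14\cdot\frac9{20}=\frac{49}{80}$. It is clicked with probability $\frac34\cdot\frac9{20}=\frac{27}{80}$.

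Let $N_n$ count the steps $t\le n$ with $A_t\ne(1,2)$. If the claim fails, then $\mathbb EN_n/n\to0$ along a subsequence, and $N_n/n\to0$ almost surely along a further subsequence.

Up to step $n$, every counter of the algorithm is within $N_n$ of the value it would have if the same users had always been shown $(1,2)$. Apply the strong law of large numbers along the subsequence. Uniformly over $t\in[n/2,n]$, both items have $\Omega(n)$ records, and their empirical means tend to $1/2$ and $27/49$.

By Pinsker's inequality, each index is within $O(\sqrt{\log n/n})$ of its empirical mean. Since $27/49>1/2$, item 2 eventually has a larger index than item 1 throughout $[n/2,n]$. The list $(1,2)$ is not shown at any such step, which contradicts $N_n/n\to0$. ∎

Thus Theorem 2 of Katariya et al. does not hold as stated. The faulty step is their Proposition 1, which treats the extra records as unbiased. Their Theorem 1 uses the same step, although our example does not refute that theorem. The bias disappears if all clicks after the first are discarded, so we keep (1) as the benchmark.

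We use two kinds of samples. In both, the decision to record a position depends only on the clicks above it.

- If item $e$ is at position $k$ and there is no click above $k$, then $c_t(k)$ is a *sample of $e$*. Its mean is $w_e$.
- If item $e$ is at position $k+1$ and position $k$ is clicked, then $c_t(k+1)$ is a *sample of $(k,e)$*. Its mean is $(1-v_k)w_e$.

Let $T_t(e)$ and $T_t(k,e)$ count these samples before step $t$. Let $\hat w_t(e)$ and $\hat z_t(k,e)$ be their averages. For $k<K$, choose $e$ to maximize $\min\{T_t(e),T_t(k,e)\}$, and let $\hat v_t(k)$ be the projection of $1-\hat z_t(k,e)/\hat w_t(e)$ onto $[0,1]$. Undefined estimates are set to $0$. Under (S3), we set $\hat v_t(K)=v_K$.

### 3.3 `dcmProbe` Algorithm

At step $t$, the algorithm first forms an order $\pi_t$ of the positions. Under (S1), it uses the given order. Under (S2), it sorts the first $K-1$ positions by $\hat v_t$ and inserts position $K$ at the given rank. Under (S3), it sorts all positions by $\hat v_t$.

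The *leaders* $S_t$ are the $K$ items with the largest $\hat w_t$. The *greedy list* $G_t$ has the leader with the $i$-th largest estimate at position $\pi_t(i)$.

The algorithm shows $G_t$ unless it doubts the leaders, in which case it makes a *probe*. The $j$-th probe, made at step $t$, stores the leaders $S^j$, the list $A^j$, the clicks $c^j$, and the smoothed forecast

$$
q^j=\Big(1-\frac1j\Big)P_{A^j}^{\hat w_t,\hat v_t}(c^j)+\frac{2^{-K}}j .
$$

Put $\ell_t=\log(t+2)$, $\beta_t=\ell_t+2\log\ell_t$ and $\varepsilon_t=\ell_t^{-1/4}$. After $m$ probes, the evidence against an attraction vector $\lambda$ is

$$
\Lambda_t(\lambda)=\sum_{j\le m:\ S^j=S_t}\log\frac{q^j}{P_{A^j}^{\lambda,\hat v_t}(c^j)+\varepsilon_t}.
$$

This statistic uses the whole click vector. The padding $\varepsilon_t$ absorbs the estimation errors of the leaders and of $v$.

> **Algorithm 1: `dcmProbe`.** Set $m=0$. For $t=1,2,\dots$, apply the first rule whose condition holds, and then update the estimates.
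>
> 1. **Forced step.** If $T_t(e)<\sqrt{m+1}$ for some $e$, show a list that starts with $e$.
> 2. **Probe.** If $m<\ell_t^3$ and $\min_{\lambda\in\mathrm{Alt}(\hat w_t,S_t)}\Lambda_t(\lambda)\le\beta_t$, get a distribution $\mu_t$ from the planner, show $A_t\sim\mu_t$, increase $m$ by one, and store the probe.
> 3. **Greedy step.** Otherwise, show $G_t$.

We consider two planners.

The **swap planner** uses the lists $G_t^e$, $e\notin S_t$, in which $e$ replaces the item at position $\pi_t(K)$ of $G_t$. It sets $\mu_t(G_t^e)\propto1/\hat J_e$, where $\hat J_e=\mathrm{KL}(P_{G_t^e}^{\hat w_t,\hat v_t}\|P_{G_t}^{\hat w_t,\hat v_t})$. If some $\hat J_e$ is $0$ or $\infty$, it chooses uniformly among these lists.

The **full planner** requires (S3). It returns a minimizer of (4), computed with $(\hat w_t,\hat v_t,S_t)$ in place of $(w,v,[K])$. If there is none, it returns any distribution.

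With the swap planner, a step takes time polynomial in $L$ and $\log t$. By (2), the likelihood ratio in $\hat J_e$ depends only on the click at the swapped position and on the position of the last click. So $\hat J_e$ is a sum of $O(K)$ explicit terms. Each of the $O(\log^3t)$ terms of $\Lambda_t$ is a convex function of a single free coordinate of $\lambda$. The test therefore reduces to $O(L)$ one-dimensional convex problems. An additive error of $1$ in the minimum does not affect the analysis.

## 4. Analysis

We first reduce the regret of `dcmProbe` to a deterministic property of its planner. Section 4.1 treats equal termination probabilities, Section 4.2 treats the general case, and Section 4.3 gives the lower bounds. The lemmas are proved in Appendix A.

**Lemma 1.** *Let $x,x'\in[0,1]^L$ and $u,u'\in[0,1]^K$. For every list $A$ and click vector $c$:*

*(a) $|P_A^{x,u}(c)-P_A^{x',u'}(c)|\le K\|x-x'\|+K\|u-u'\|$.*

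*(b) If $x'\ge\rho x$ and $1-x'\ge\rho(1-x)$ for some $\rho>0$, then $P_A^{x',u}(c)\ge\rho^KP_A^{x,u}(c)$.*

*(c) $P_A^{x,u}(c)$ is affine in each $x_e$. If $\lambda$ differs from $w$ only at $e$, then $D_A(\lambda)\le\mathbb 1\{e\in A\}\,d(w_e,\lambda_e)$.*

*(d) $\mathrm{KL}(P_A^{x,u}\|P_A^{x',u})$ is continuous in $(x,x',u)$ on $(0,1)^L\times(0,1)^L\times[0,1]^K$.*

**Lemma 2.** *Let $\kappa=w_L(1-w_1)^{K-1}$ and $\delta>0$. On any instance, separated or not, and under any policy:*

*(a) The probability that $T_t(e)\ge s$ and $|\hat w_t(e)-w_e|>\delta$ for some $t$ and $e$ is $O(\exp(-2\delta^2s))$ as $s\to\infty$.*

*(b) For each $e$, the expected number of steps with $e\in A_t$ and $|\hat w_t(e)-w_e|>\delta$ is at most $(1+\delta^{-2})/\kappa$.*

*(c) $\mathbb P(\|\hat v_t-v\|>t^{-1/4})=O(\exp(-b\sqrt t))$ for some $b>0$.*

**Lemma 3.** *For every $\eta>0$ there are $\delta>0$ and a finite set $\mathcal N\subset\mathrm{Alt}\cap(0,1)^L$ with the following property. If $\|x-w\|\le\delta$, $\|u-v\|\le\delta$ and $\lambda\in\mathrm{Alt}(x,[K])$, then some $\lambda'\in\mathcal N$ satisfies*

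$$
P_A^{\lambda,u}(c)+\delta\le\exp(\eta)\,P_A^{\lambda',v}(c)\qquad\text{for all }(A,c)\text{ with }P_A(c)>0 .
$$

The estimates at step $t$ are *$\delta$-accurate* if $\|\hat w_t-w\|\le\delta$ and $\|\hat v_t-v\|\le\delta$. A planner is *$C$-efficient* if, for every $\eta>0$, there is $\delta>0$ such that $\delta$-accurate estimates imply

$$
\mu_t\in\mathcal M\quad\text{and}\quad g(\mu_t)\le(C+\eta)\,I(\mu_t).
\tag{5}
$$

Let $g_{\min}>0$ be the smallest gap of a list that contains a suboptimal item.

**Proposition 2.** *With any planner, `dcmProbe` has $R(n)=O(\log^3n)$ on every instance, separated or not. If the instance is separated and the planner is $C$-efficient, then $R(n)\le(C+o(1))\log n$.*

*Proof.* Let $M_n$ be the number of probes in $n$ steps, so that $M_n\le\ell_n^3+1$. We treat the three kinds of steps in turn.

**Forced steps.** Each forced step yields a sample of the forced item. Hence there are at most $L\lceil\sqrt{M_n+1}\,\rceil$ of them.

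**Greedy steps.** Choose $\delta_0>0$ so that $2\delta_0$ is smaller than every positive difference between two entries of $w$ or two entries of $v$. Discard the finitely many $t$ for which $t^{-1/4}\le\varepsilon_t/(2K)\le\delta_0$ fails.

For a set $S$ of $K$ items, let $W_t(S)$ be the product of $q^j/P_{A^j}(c^j)$ over the probes before step $t$ with $S^j=S$. Each forecast is a probability distribution fixed before the clicks are drawn. So $W_t(S)$ is a nonnegative supermartingale, and $\mathbb EW_t(S)\le1$.

Call a greedy step $t$ *bad* if one of the following holds:

1. $\|\hat v_t-v\|>t^{-1/4}$;
2. some leader has estimation error above $\varepsilon_t/(2K)$;
3. $W_t(S)>\exp(\beta_t)$ for some $S$;
4. some item with $T_t(e)\ge\ell_t^{3/2}$ has estimation error above $\delta_0$.

The probabilities of events 1, 3 and 4 are summable over $t$, by Lemma 2(c), Markov's inequality and Lemma 2(a), respectively. A greedy step shows all the leaders. So Lemma 2(b), with $\delta=\varepsilon_n/(2K)$, shows that event 2 holds in $O(\sqrt{\log n})$ greedy steps $t\le n$ in expectation.

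Now take a greedy step that is not bad. Then $\pi_t$ is valid and the leaders are sorted correctly. Hence $G_t$ is optimal unless $w_e>w_b$ for some $e\notin S_t$ and $b\in S_t$. Suppose that this happens. Then $w_e>\hat w_t(b)+\delta_0$. Let $m$ be the current number of probes.

If $m\ge\ell_t^3$, then $T_t(e)\ge\ell_t^{3/2}$, because the step is not forced. This gives $\hat w_t(e)\ge w_e-\delta_0>\hat w_t(b)$, which contradicts $e\notin S_t$.

If $m<\ell_t^3$, let $\lambda$ equal $\hat w_t$ on $S_t$ and $w$ elsewhere. Then $\lambda\in\mathrm{Alt}(\hat w_t,S_t)$, and Lemma 1(a) gives $P_A^{\lambda,\hat v_t}+\varepsilon_t\ge P_A$ for every $A$. Thus $\Lambda_t(\lambda)\le\log W_t(S_t)\le\beta_t$. The step would then be a probe, which is again a contradiction.

Greedy steps therefore contribute $O(\sqrt{\log n})$ to the regret. We have not used separation so far, so the first claim follows.

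**Probes.** Let $\mu^j$ be the distribution used in probe $j$. Probes contribute $\mathbb E\sum_{j\le M_n}g(\mu^j)$ to the regret. Put $I_0=g_{\min}/(C+1)$ and $m_0=\lceil\sqrt{\log n}\,\rceil$, and fix $0<\eta<I_0/3$.

Take $\mathcal N$ from Lemma 3, and take $\delta$ small enough for both Lemma 3 and (5). Decrease $\delta$ so that $\delta$-accurate estimates also imply $S_t=[K]$ and $P_A^{\hat w_t,\hat v_t}\ge\exp(-\eta/2)P_A$ for all $A$. This is possible by Lemma 1(a). Let $n$ be so large that $\varepsilon_{m_0}\le\delta$ and $1-1/m_0\ge\exp(-\eta/2)$.

For $\lambda'\in\mathcal N$, define

$$
X_j(\lambda')=\log\frac{P_{A^j}(c^j)}{P_{A^j}^{\lambda',v}(c^j)}-D_{\mu^j}(\lambda'),
$$

with $X_j(\lambda')=0$ if probe $j$ never occurs. These are martingale differences in $j$, and they are bounded by Lemma 1(b). Let $\mathcal E_n$ be the event that:

- every item estimate based on at least $\sqrt{m_0}$ samples has error at most $\delta$;
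- $\|\hat v_t-v\|\le\delta$ for all $t>m_0$;
- $\sum_{j=m_0+1}^mX_j(\lambda')\ge-\eta(m-m_0)$ for all $m\ge2m_0$ and $\lambda'\in\mathcal N$.

By Lemma 2(a), Lemma 2(c) and Azuma's inequality, $\mathcal E_n$ fails with probability $\exp(-\Omega(\sqrt{m_0}))=o(\ell_n^{-3})$. So its complement contributes $o(1)$ to $\mathbb EM_n$ and to the regret of the probes.

Assume $\mathcal E_n$. A probe $j>m_0$ occurs at a step $t\ge j$ at which every item has at least $\sqrt j$ samples. Its estimates are therefore $\delta$-accurate, and

$$
S^j=[K],\qquad q^j\ge\exp(-\eta)P_{A^j}(c^j),\qquad I(\mu^j)\ge\frac{g(\mu^j)}{C+\eta}\ge I_0 .
$$

Suppose that $M_n=m+1>2m_0$, and let $t\le n$ be the step of the last probe. Then $\Lambda_t(\lambda)\le\beta_n$ for some $\lambda\in\mathrm{Alt}(\hat w_t,[K])$. Let $\lambda'\in\mathcal N$ be the point that Lemma 3 assigns to $\lambda$.

Each term of $\Lambda_t(\lambda)$ with $j\le m_0$ is at least $-\log(2^{K+1}m_0)$. Each term with $j>m_0$ is at least $X_j(\lambda')+D_{\mu^j}(\lambda')-2\eta$. Since $D_{\mu^j}(\lambda')\ge I(\mu^j)$, we obtain

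$$
\beta_n+m_0\log(2^{K+1}m_0)\ \ge\sum_{j=m_0+1}^m\big(I(\mu^j)-3\eta\big)\ \ge\Big(1-\frac{3\eta}{I_0}\Big)\sum_{j=m_0+1}^mI(\mu^j).
$$

The left side is $(1+o(1))\log n$. Hence, on $\mathcal E_n$, we have $M_n=O(\log n)$ and

$$
\sum_{j\le M_n}g(\mu^j)\le2m_0+\frac{C+\eta}{1-3\eta/I_0}\,(1+o(1))\log n .
$$

Both statements are trivial when $M_n\le2m_0$. It follows that $\mathbb EM_n=O(\log n)$, so forced steps cost $O(\sqrt{\log n})$ by Jensen's inequality. Add the three contributions and let $\eta\to0$. ∎

### 4.1 Equal Termination Probabilities

Two lemmas describe the swap planner. Let

$$
\Phi=\prod_{i<K}(1-v_{\pi(i)}w_i),
$$

which is the same for all valid $\pi$. Let $h_\pi$ be the probability that position $\pi(K)$ is examined in $A^\pi$. It is a product of some of the factors of $\Phi$, so $\Phi\le h_\pi\le1$.

**Lemma 4.** *For every valid $\pi$,*

$$
C^\pi\le\frac{1-h_\pi w_K}{h_\pi(1-w_K)}\,v_{\min}\Phi\,\Gamma .
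$$

**Lemma 5.** *The swap planner is $C^\pi$-efficient under (S1). Under (S2) or (S3), it is $C$-efficient with $C=\max_{\pi\text{ valid}}C^\pi$. Moreover, $C^*\le C^\pi$ for every valid $\pi$.*

When the termination probabilities are equal, every order is valid. We can then probe at the top of the list, where the feedback is unambiguous.

**Theorem 1.** *Let $v_k=\gamma$ for all $k$. Run `dcmProbe` with the swap planner and any order such that $\pi(K)=1$. Then*

$$
R(n)\le(1+o(1))\,\gamma\prod_{i<K}(1-\gamma w_i)\sum_{e>K}\frac{\Delta_e}{d(w_e,w_K)}\,\log n .
$$

*Proof.* Position 1 is always examined, so $h_\pi=1$ and Lemma 4 gives $C^\pi\le\gamma\Phi\Gamma$. Apply Lemma 5 and Proposition 2. ∎

### 4.2 General Upper Bounds

**Theorem 2.** *For any $v$, and under any of (S1)–(S3), `dcmProbe` with the swap planner satisfies*

$$
R(n)\le(1+o(1))\,\frac{v_{\min}}{1-w_K}\sum_{e>K}\frac{\Delta_e}{d(w_e,w_K)}\,\log n .
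$$

*Under (S1), it satisfies the sharper bound $R(n)\le(C^\pi+o(1))\log n$.*

*Proof.* Since $\Phi\le h_\pi$, Lemma 4 gives $C^\pi\le v_{\min}\Gamma/(1-w_K)$ for every valid $\pi$. Both bounds now follow from Lemma 5 and Proposition 2. ∎

For the full planner, we need (4) to be stable under small errors. Let $I(\mu;x,u)$ denote $I(\mu)$ computed with $(x,u)$ in place of $(w,v)$, keeping the set $[K]$.

**Lemma 6.** *$I(\mu;x,u)$ is continuous on $\mathcal M\times(0,1)^L\times[0,1]^K$.*

**Theorem 3.** *Under (S3), `dcmProbe` with the full planner satisfies $R(n)\le(C^*+o(1))\log n$.*

*Proof.* By Lemmas 4 and 5, $C^*$ is finite. Fix $\eta>0$, and choose $\mu^*\in\mathcal M$ with $g(\mu^*)/I(\mu^*)\le C^*+\eta/4$.

Let $\hat g$ and $\hat I$ be the planner's versions of $g$ and $I$, and let $0<\xi<g_{\min}$. If the estimates are accurate enough, then $S_t=[K]$. By Lemma 6 and compactness, $\hat g$ and $\hat I$ are then continuous on $\mathcal M$ and uniformly within $\xi$ of $g$ and $I$.

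For small $\xi$, the planner's minimizer $\mu_t$ exists, because $\hat I/\hat g$ is continuous and is positive at $\mu^*$. Comparing $\mu_t$ with $\mu^*$ gives $\hat g(\mu_t)\le(C^*+\eta/2)\hat I(\mu_t)$. Therefore

$$
g(\mu_t)-\xi\,(1+C^*+\eta/2)\le(C^*+\eta/2)\,I(\mu_t).
$$

Since $g(\mu_t)\ge g_{\min}$, this implies (5) with $C=C^*$ once $\xi$ is small enough. Apply Proposition 2. ∎

### 4.3 Lower Bounds

An algorithm is *consistent at $v$* if $R(n)=o(n^a)$ for every $a>0$ and every $w\in(0,1)^L$. By Proposition 2, `dcmProbe` is consistent. Let $N_n(A)$ be the number of times that list $A$ is shown in $n$ steps.

**Lemma 7.** *Let the algorithm be consistent at $v$. Let $\lambda\in(0,1)^L$ equal $w$ on $[K]$, with $\max_{e>K}\lambda_e>w_K$. Then*

$$
\liminf_n\frac1{\log n}\sum_A\mathbb E[N_n(A)]\,D_A(\lambda)\ge1 .
$$

**Lemma 8.** *Every list satisfies $g(A)\ge v_{\min}\Phi\sum_{e\in A,\ e>K}\Delta_e$.*

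**Theorem 4.** *Every algorithm that is consistent at $v$, even one that knows $v$, satisfies*

$$
\liminf_n\frac{R(n)}{\log n}\ \ge\ C^*\ \ge\ v_{\min}\Phi\,\Gamma .
$$

*Proof.* We may assume that the limit inferior $r$ is finite. Take a subsequence that attains it. Along a further subsequence, $\mathbb EN_n(A)/\log n$ has a finite limit $y_A$ for every list $A$ with a suboptimal item. These limits satisfy $\sum_Ay_Ag(A)\le r$.

All other lists have $D_A=0$ on $\mathrm{Alt}$. So $\sum_Ay_AD_A(\lambda)\ge1$ for every $\lambda$ covered by Lemma 7.

Now let $\lambda\in\mathrm{Alt}$ be arbitrary, and fix $q\in(w_K,1)$ and $\zeta\in(0,1)$. Replace $\lambda_e$ by $(1-\zeta)\lambda_e+\zeta q$ for every $e>K$. The new vector is covered by Lemma 7. By Lemma 1(b), the change increases each $D_A$ by at most $-K\log(1-\zeta)$. Letting $\zeta\to0$ extends the inequality to all of $\mathrm{Alt}$. Normalizing $y$ gives $\mu\in\mathcal M$ with $g(\mu)/I(\mu)\le r$, and so $C^*\le r$.

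For the second inequality, let $\lambda^e\in\mathrm{Alt}$ be $w$ with $w_e$ raised to $w_K$. Lemma 1(c) gives

$$
I(\mu)\le D_\mu(\lambda^e)\le\mu(e\in A)\,d(w_e,w_K).
$$

By Lemma 8,

$$
g(\mu)\ge v_{\min}\Phi\sum_{e>K}\Delta_e\,\mu(e\in A)\ge v_{\min}\Phi\,\Gamma\,I(\mu).\qquad∎
$$

The next theorem concerns an agent that knows the order of the positions but not the value of $v_K$. It covers every strictly decreasing $v$.

**Theorem 5.** *Fix $w$ and distinct $v_1,\dots,v_{K-1}$. Let $v_K=u$ range over $(0,\min_{k<K}v_k)$, and let $\pi$ be the common valid order. Consider an algorithm that does not depend on $u$ and is consistent at all these $v$. Then at least one of the following holds:*

*(i) $\liminf_nR(n)/\log n\ge C^\pi$ for every $u$;*

*(ii) $\limsup_nR(n)/(C^\pi\log n)\to\infty$ as $u\to0$.*

*Proof.* By (2), the numbers $\mathbb EN_n(A)$ do not depend on $u$, while $C^\pi$ is proportional to $u$. Call a list *regular* if its first $K-1$ positions have the same attraction probabilities as in $A^\pi$. Let

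$$
y=\limsup_n\frac1{\log n}\sum_{A\text{ not regular}}\mathbb EN_n(A).
$$

Suppose that $y>0$. Since $v_1,\dots,v_{K-1}$ are positive and distinct, monotonicity and (3) show that only regular lists minimize $F$ at $u=0$. By continuity, there is $g_0>0$ such that all other lists have gap at least $g_0$ for all small $u$. Hence $\limsup_nR(n)/\log n\ge g_0y$ for all small $u$, which gives (ii).

Suppose that $y=0$. A regular list that contains $e>K$ has it in the last position, and has the same attraction probabilities as $A^{\pi,e}$. Let $N_n(e)$ count the steps at which such a list is shown. Apply Lemma 7 with only $w_e$ raised, to some $q\in(w_K,1)$. Lists that are not regular contribute $o(\log n)$ to the sum. Letting $q\downarrow w_K$ and using Lemma 1(d), we obtain

$$
\liminf_n\frac{\mathbb EN_n(e)}{\log n}\ge\frac1{J^\pi_e}.
$$

Multiplying by $g(A^{\pi,e})$ and summing over $e$ gives (i). ∎

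### 4.4 Discussion

For non-increasing $v$, Theorem 2 improves on (1) in three ways. The terms $i<K$ disappear, so sorting the optimal items costs only $o(\log n)$. The factor $1+\log(1/\Delta_e)$ disappears. The factor $(1-w_1)^{-(K-1)}$ becomes $(1-w_K)^{-1}$. In addition, the order of the first $K-1$ positions no longer has to be supplied.

The upper and lower bounds meet as follows.

| Termination probabilities | Agent is given | Planner | Constant | Optimality |
|---|---|---|---|---|
| all equal to $\gamma$ | that they are equal | swap | $\gamma\Gamma\prod_{i<K}(1-\gamma w_i)$ | exact, by Theorem 4 |
| strictly decreasing | their order | swap | $C^\pi$ | in the sense of Theorem 5 |
| arbitrary | $v_K$ | full | $C^*$ | exact, by Theorem 4 |

The last row shows that not knowing $v_1,\dots,v_{K-1}$ costs nothing in the leading term. Lemma 4 and Theorem 4 also show that the swap planner is always within a factor $(1-h_\pi w_K)/(h_\pi(1-w_K))$ of the best agent that knows all of $v$.

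## 5. Examples

### 5.1 Two Attraction Levels

Katariya et al. study instances where the optimal items have attraction $p$, the others have attraction $p-\Delta$, and $v_k=\gamma$ for all $k$. The table gives the leading constants in units of $\gamma\Gamma$. The numerical columns use $p=0.2$, $\Delta=0.15$ and $\gamma=0.5$.

| | Constant | $K=4$ | $K=8$ |
|---|---|---|---|
| Their upper bound | $(1+\log\frac1\Delta)(1-p)^{-(K-1)}$ | 5.66 | 13.81 |
| Exact value (Theorems 1 and 4) | $(1-\gamma p)^{K-1}$ | 0.73 | 0.48 |
| Their lower bound | $(1-p)^{K-1}$ | 0.51 | 0.21 |

For fixed $p$ and $\gamma<1$, both earlier bounds differ from the exact value by factors exponential in $K$.

### 5.2 Probing Several Items at Once

The known lower bounds for the cascade and position-based models correspond to exploring one suboptimal item at a time (Combes et al., 2015; Lagrée et al., 2016). In the DCM, this restriction can cost a factor of order $K$. The reason is that several probed items can share the cost of moving a very attractive item down the list.

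**Proposition 3.** *For every $K\ge4$, there is an instance on which every $\mu$ supported on lists with exactly one suboptimal item satisfies $g(\mu)/I(\mu)\ge\frac{K-1}{40}\,C^*$.*

*Proof.* Let $L=2K-1$, $\gamma=1-1/K$ and $v=(1,\gamma,\dots,\gamma)$. Let $w_1=\gamma$, $w_2=\dots=w_K=1/K$, and $w_e=1/(2K)$ for $e>K$. Put $d_0=d(\frac1{2K},\frac1K)$ and $b=(1-\gamma/K)^{K-2}\ge1/3$. Then $\min F\le\Phi=b/K$.

Let $e$ be the only suboptimal item in $A$, and let $\lambda^e$ be as in the proof of Theorem 4.

- If $a_1=1$, Lemma 8 gives $g(A)\ge1/(8K^2)$. A click at position 1 ends the session, so conditioning on that position gives $D_A(\lambda^e)\le d_0/K$.
- If $a_1\ne1$, then $F(A)\ge\gamma(1-\gamma^2)b$. So $g(A)\ge(\gamma+\gamma^2-1)b/K\ge1/(10K)$, while $D_A(\lambda^e)\le d_0$.

In both cases $g(A)\ge D_A(\lambda^e)/(10Kd_0)$. Averaging over $\mu$ gives

$$
g(\mu)\ge\sum_{e>K}\frac{D_\mu(\lambda^e)}{10Kd_0}\ge\frac{K-1}{10Kd_0}\,I(\mu).
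$$

Now take $A=(K+1,\dots,2K-1,1)$, which has $g(A)\le1-\gamma^2\le2/K$. Keeping only the position of the first click, we get for every $\lambda\in\mathrm{Alt}$ that

$$
D_A(\lambda)\ge\sum_k d(w_{a_k},\lambda_{a_k})\prod_{j<k}(1-w_{a_j})\ge\frac{d_0}2 .
$$

Thus $C^*\le4/(Kd_0)$, and the claim follows. ∎

## 6. Related Work

The closest work is Katariya et al. (2016), whose problem we study. Later papers extend the model. Cao et al. (2020) add user fatigue. Wang et al. (2026) consider several players, relax the known-order assumption when termination probabilities are small, and leave matching lower bounds for their settings open. We know of no earlier determination of the optimal constant for DCM bandits, and no earlier counterexample to the bound for `dcmKL-UCB`.

The swap planner descends from the PIE algorithm of Combes et al. (2015), which shows the empirical leaders and explores in a single position. Lemma 2(b) follows their style of analysis. At $\gamma=1$, Theorems 1 and 4 recover their constant for the cascade model. Related constants are known for the position-based model (Lagrée et al., 2016; Komiyama et al., 2017) and for observed browsing depth (Yasuda et al., 2026). In those models, examination does not depend on the displayed items. In the DCM it does, and it is also partly hidden. Vial et al. (2022) find the minimax regret of cascading bandits up to logarithmic factors. BatchRank (Zoghi et al., 2017) and TopRank (Lattimore et al., 2018) handle broad classes of click models, but measure regret in clicks rather than in satisfaction.

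The form of (4) and the argument for Lemma 7 are due to Lai and Robbins (1985) and Graves and Lai (1997). Estimating, planning and then testing is a standard way to attain such bounds (Komiyama et al., 2015; Combes et al., 2017; Dong and Ma, 2022), and the full planner follows it. The general theorem of Dong and Ma assumes a unique optimal action and a reward that is a known function of the observation. Neither holds here: ties create many optimal lists, and the reward is hidden and depends on the unknown $v$. We also borrow square-root forced sampling from Garivier and Kaufmann (2016). Likelihood ratios with running forecasts in the numerator are classical; see Wasserman et al. (2020).

## 7. Conclusions

We have replaced the upper bound for DCM bandits by a correct and smaller one, and identified the optimal coefficient of $\log n$. The algorithm estimates the parameters from unbiased samples and uses the full click likelihood to decide when to stop exploring.

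Two limitations remain. First, our guarantees are asymptotic. The $o(\log n)$ terms depend on the instance and can be very large, and we have not tuned or tested the algorithm at practical horizons. Second, the full planner optimizes over exponentially many lists. We do not know whether $C^*$ can always be attained, or approximated within a universal factor, in polynomial time. By Proposition 3, any such method must sometimes probe several items together.

## References

- Cao, J., Sun, W., Shen, Z.-J. M., and Ettl, M. (2020). Fatigue-aware bandits for dependent click models. arXiv:2008.09733.
- Combes, R., Magureanu, S., Proutière, A., and Laroche, C. (2015). Learning to rank: Regret lower bounds and efficient algorithms. *SIGMETRICS*.
- Combes, R., Magureanu, S., and Proutière, A. (2017). Minimal exploration in structured stochastic bandits. *NeurIPS*.
- Craswell, N., Zoeter, O., Taylor, M., and Ramsey, B. (2008). An experimental comparison of click position-bias models. *WSDM*.
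- Dong, K. and Ma, T. (2022). Asymptotic instance-optimal algorithms for interactive decision making. arXiv:2206.02326.
- Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Graves, T. L. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35.
- Guo, F., Liu, C., and Wang, Y.-M. (2009). Efficient multiple-click models in web search. *WSDM*.
- Katariya, S., Kveton, B., Szepesvári, C., and Wen, Z. (2016). DCM bandits: Learning to rank with multiple clicks. *ICML*. arXiv:1602.03146.
- Komiyama, J., Honda, J., and Nakagawa, H. (2015). Regret lower bound and optimal algorithm in finite stochastic partial monitoring. *NeurIPS*.
- Komiyama, J., Honda, J., and Takeda, A. (2017). Position-based multiple-play bandit problem with unknown position bias. *NeurIPS*.
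- Kveton, B., Szepesvári, C., Wen, Z., and Ashkan, A. (2015). Cascading bandits: Learning to rank in the cascade model. *ICML*.
- Lagrée, P., Vernade, C., and Cappé, O. (2016). Multiple-play bandits in the position-based model. *NeurIPS*.
- Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6.
- Lattimore, T., Kveton, B., Li, S., and Szepesvári, C. (2018). TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Vial, D., Sanghavi, S., Shakkottai, S., and Srikant, R. (2022). Minimax regret for cascading bandits. *NeurIPS*.
- Wang, A., Shih, C., and Chang, W. (2026). DCM bandits: Multiplayer information asymmetric cascading bandits for multiple clicks. arXiv:2608.11873.
- Wasserman, L., Ramdas, A., and Balakrishnan, S. (2020). Universal inference. *PNAS*, 117.
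- Yasuda, T., Nakamura, A., and Nguyen, D. H. (2026). Ranking bandits for carousel interfaces with observable browsing depth. arXiv:2610.05220.
- Zoghi, M., Tunys, T., Ghavamzadeh, M., Kveton, B., Szepesvári, C., and Wen, Z. (2017). Online learning to rank in stochastic click models. *ICML*.

## Appendix A. Proofs

Write $B_\zeta=[\zeta,1-\zeta]^L$ for $0<\zeta<1/2$. If $x'$ is obtained by clipping the coordinates of $x$ to $[\zeta,1-\zeta]$, then the hypothesis of Lemma 1(b) holds with $\rho=1-\zeta$.

**Proof of Lemma 1.** The click vector is a function of $K$ attraction coins and the first $K-1$ termination coins. Coupling these coins one at a time gives (a).

Conditioning on the attraction coins gives

$$
P_A^{x,u}(c)=\sum_{y\in\{0,1\}^K}\mathbb P_u(c\mid y)\prod_kx_{a_k}^{y_k}(1-x_{a_k})^{1-y_k}.
$$

This proves (b) and the first part of (c). The second part of (c) is the data processing inequality applied to the coins.

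For (d), let $x,x'\in B_\zeta$. By (b), the two laws have the same support, and their ratio on it lies in $[\zeta^K,\zeta^{-K}]$. Each term $P\log(P/P')$ of the divergence is therefore continuous, including at points where $P=0$. ∎

**Proof of Lemma 2.** Whether a sample is taken is decided by coins that are independent of those that determine its value. So the successive samples of a fixed $e$, or of a fixed $(k,e)$, are i.i.d. Bernoulli with the means given in Section 3.2. If such a sequence is finite, extend it by independent draws. By Hoeffding's inequality, the average of its first $s$ terms has error above $\delta$ with probability at most $2\exp(-2s\delta^2)$. Summing over items and sample sizes proves (a).

Given the past and the list, a displayed item is sampled with probability at least $\kappa$. So $\kappa$ times the expectation in (b) is at most the expected number of steps at which $e$ is sampled while its error exceeds $\delta$. Each value of $T_t(e)$ occurs in at most one such step. This expected number is therefore at most

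$$
1+\sum_{s\ge1}2\exp(-2s\delta^2)\le1+\delta^{-2}.
$$

For (c), fix $k<K$. When $e$ is at position $k+1$, each of $e$ and $(k,e)$ is sampled with conditional probability at least $\kappa$. Before step $t$, some item has occupied position $k+1$ at least $(t-1)/L$ times. Apply Azuma's inequality and a union bound over items. Except with probability $\exp(-\Omega(t))$, both counts of that item are at least $\kappa(t-1)/(2L)$. The same then holds for the item $e$ that defines $\hat v_t(k)$.

Let $\xi=w_Lt^{-1/4}/4$. By Hoeffding's inequality and a union bound, all averages of at least $\kappa(t-1)/(2L)$ and at most $t$ samples have error at most $\xi$, except with probability $\exp(-\Omega(\sqrt t))$. On these events,

$$
|\hat v_t(k)-v_k|\le\frac{|\hat z_t(k,e)-(1-v_k)\hat w_t(e)|}{\hat w_t(e)}\le\frac{2\xi}{w_L/2}=t^{-1/4}.\qquad∎
$$

**Proof of Lemma 3.** Choose $\zeta$ such that $w\in B_\zeta$ and $(1-\zeta)^{-K}\le\exp(\eta/2)$. By Lemma 1(b), there is $p>0$ such that $P_A^{\lambda',v}(c)\ge p$ whenever $\lambda'\in B_\zeta$ and $P_A(c)>0$. Choose $\delta>0$ with

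$$
\big(K\exp(\eta/2)+2K+1\big)\,\delta\le\big(\exp(\eta)-\exp(\eta/2)\big)\,p,
$$

and let $\mathcal N\subset\mathrm{Alt}\cap B_\zeta$ be a finite $\delta$-net of that set.

Let $\lambda\in\mathrm{Alt}(x,[K])$. Reset it to $w$ on $[K]$, and raise its largest remaining coordinate to $w_K$ if that coordinate is smaller. This gives $\lambda^{(1)}\in\mathrm{Alt}$ within $\delta$ of $\lambda$. Clip $\lambda^{(1)}$ to obtain $\lambda^{(2)}\in\mathrm{Alt}\cap B_\zeta$, and choose $\lambda'\in\mathcal N$ within $\delta$ of $\lambda^{(2)}$. By Lemma 1(a) and (b),

$$
P_A^{\lambda,u}(c)+\delta\le P_A^{\lambda^{(1)},v}(c)+(2K+1)\delta\le\exp(\eta/2)\big(P_A^{\lambda',v}(c)+K\delta\big)+(2K+1)\delta .
$$

When $P_A(c)>0$, the choice of $\delta$ bounds the right side by $\exp(\eta)P_A^{\lambda',v}(c)$. ∎

**Proof of Lemma 4.** The lists $A^\pi$ and $A^{\pi,e}$ differ only at position $\pi(K)$, so $g(A^{\pi,e})=v_{\min}\Phi\Delta_e$. Write $h=h_\pi$. That position is clicked with probability $hw_K$ in the first list and $hw_e$ in the second. By data processing,

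$$
J_e^\pi\ge d(hw_e,hw_K)=\int_{w_e}^{w_K}\frac{h\,(y-w_e)}{y(1-hy)}\,dy\ge\frac{h(1-w_K)}{1-hw_K}\int_{w_e}^{w_K}\frac{y-w_e}{y(1-y)}\,dy .
$$

The last step uses that $(1-y)/(1-hy)$ is non-increasing in $y$. The final integral equals $d(w_e,w_K)$. Substitute into the definition of $C^\pi$. ∎

**Proof of Lemma 5.** If the estimates are accurate enough, then $S_t=[K]$, the order $\pi=\pi_t$ is valid, and $G_t$ has the same attraction probabilities as $A^\pi$, position by position.

For $\lambda\in\mathrm{Alt}$, the divergence $D_{G_t^e}(\lambda)$ depends only on $\lambda_e$. It is convex in $\lambda_e$ by Lemma 1(c), vanishes at $w_e$, and equals $J_e^\pi$ at $w_K$. So it is at least $J_e^\pi$ when $\lambda_e\ge w_K$. Every $\lambda\in\mathrm{Alt}$ has such a coordinate $e>K$, and hence $I(\mu_t)\ge\min_e\mu_t(G_t^e)J_e^\pi$. Therefore

$$
\frac{g(\mu_t)}{I(\mu_t)}\le\Big(\max_{e>K}\frac{\hat J_e}{J_e^\pi}\Big)\sum_{e>K}\frac{g(A^{\pi,e})}{\hat J_e}.
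$$

By Lemma 1(d), $\hat J_e\to J_e^\pi>0$ as the estimation errors vanish. The convergence is uniform over the finitely many possible orders and greedy lists. So the right side tends to $C^\pi$, which proves both efficiency claims. The same inequality at the true parameters gives $C^*\le C^\pi$. ∎

**Proof of Lemma 6.** Restrict $x$ to a box $B_{\zeta_0}$. For $\zeta\le\zeta_0$, let $I_\zeta$ be defined like $I$, but with the infimum taken over $\mathrm{Alt}(x,[K])\cap B_\zeta$. Clipping maps $\mathrm{Alt}(x,[K])$ into this set. So Lemma 1(b) gives

$$
I\le I_\zeta\le I-K\log(1-\zeta).
$$

The objective in $I_\zeta$ is uniformly continuous, by Lemma 1(d) and compactness. The feasible sets for $x$ and $x'$ are within Hausdorff distance $\|x-x'\|$, by the resetting step in the proof of Lemma 3. Hence $I_\zeta$ is continuous. So is its uniform limit $I$ as $\zeta\to0$. ∎

**Proof of Lemma 7.** Let $\mathbb P_w$ and $\mathbb P_\lambda$ be the laws of the first $n$ steps. Let $\mathcal E$ be the event that at least $n/2$ of the displayed lists contain only items from $[K]$.

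Under $w$, every other list has a positive gap. Under $\lambda$, every list inside $[K]$ has a positive gap, since item $K$ can be replaced by a strictly better item. Consistency and Markov's inequality give $\mathbb P_w(\mathcal E^c)+\mathbb P_\lambda(\mathcal E)=o(n^{a-1})$ for every $a>0$.

The Bretagnolle–Huber inequality and the chain rule (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1) state that

$$
\mathbb P_w(\mathcal E^c)+\mathbb P_\lambda(\mathcal E)\ge\tfrac12\exp\big(-\mathrm{KL}(\mathbb P_w\|\mathbb P_\lambda)\big),\qquad \mathrm{KL}(\mathbb P_w\|\mathbb P_\lambda)=\sum_A\mathbb E[N_n(A)]\,D_A(\lambda).
$$

Take logarithms and let $a\to0$. ∎

**Proof of Lemma 8.** Let $F^*=\min F=\Phi\,(1-v_{\min}w_K)$. Let $F'$ be the value of $F(A)$ when the attraction of each suboptimal item in $A$ is raised to $w_K$. Replacing those items by the unused items of $[K]$ gives a list whose value is at most $F'$. Hence $F'\ge F^*$, and

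$$
F(A)=F'\prod_{k:\,a_k>K}\Big(1+\frac{v_k\Delta_{a_k}}{1-v_kw_K}\Big)\ge F^*\Big(1+\sum_{k:\,a_k>K}\frac{v_{\min}\Delta_{a_k}}{1-v_{\min}w_K}\Big).
$$

Subtracting $F^*$ gives the claim. ∎
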